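# Non-Gaussianity as a Computational Resource for Causal Discovery from Subsampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order vector autoregression with independent non-Gaussian noise terms can, under suitable conditions, be identified from every $k$th observation. In dimension $n$, however, the exact EM algorithms for this task take time exponential in $nk$. We show that the non-Gaussian problem can be solved in polynomial time in the worst case, whereas the Gaussian one is computationally hard.

We assume that each noise term has a nonzero cumulant of some order between 5 and a fixed $R$. The transition matrix must be stable, invertible and weakly connected, with nonzero self influences. No two variables may agree in both self influence and noise shape, and sampling must not merge eigenvalues. Given a bound $H$ that quantifies these conditions, one semidefinite program recovers the matrix up to a global sign, with time and sample size polynomial in $n$, $H$ and the inverse accuracy. The exponent depends only on $R$. The unknown factor $k$ is recovered too, and the guarantee for the matrix extends to irregular, unrecorded sampling times.

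For Gaussian noise and $k=2$, we construct models that meet all the other conditions, are identifiable up to sign, and can be learned from polynomially many samples. They cannot be learned in polynomial time unless NP = RP.

## 1. Introduction

Granger causal analysis reads causal relations from the coefficients of a vector autoregressive (VAR) model. If a process with transition matrix $A$ is recorded only every $k$ steps, regression returns $A^k$, whose graph may differ greatly from that of $A$. Recovering $A$ means choosing among the $k$th roots of a matrix. There can be exponentially many of them (Nijman & Palm, 1990), and $k$ is usually unknown.

Gong et al. (2015) showed that, for a given $k$, non-Gaussian noise can single out the right root. Tank et al. (2019) extended this to instantaneous effects and mixed frequencies. Both arguments treat the regression residual as an overcomplete independent component analysis (ICA) model with $nk$ sources. The resulting exact EM algorithms sum over exponentially many configurations. The mean-field method of Gong et al. (2015) and the likelihood-free method of Ding et al. (2019) are cheaper, but have no guarantee of finding $A$.

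General ICA theory does not close this gap. Tensor methods such as that of Goyal et al. (2014) need tensor powers of all $nk$ mixing vectors to be linearly independent, so the moment order must grow with $k$. Unstructured overcomplete ICA can require exponentially many samples (Anderson et al., 2014).

In this paper we ask when the causal relations can be found efficiently. We obtain three results, under assumptions stated in Section 3.2.

1. Moments of an order that does not grow with $n$ or $k$ identify $k$ and $\pm A$ (Theorem 1).
2. Both can be computed in time and sample size polynomial in $n$ and a condition number $H$ (Theorem 2). The guarantee holds for every model satisfying the assumptions, so sparse graphs, feedback, repeated eigenvalues and identical noise laws are all allowed. To estimate $\pm A$, the method needs neither regular sampling nor time stamps.
3. If only the non-Gaussianity assumption is dropped, the problem is NP-hard under randomized reductions. This holds even for $k=2$, and even for models that are identifiable up to sign and statistically easy (Theorem 3).

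Thus non-Gaussianity removes a computational obstacle that persists when identifiability is not in question.

Other work on subsampling has different targets. Liu et al. (2023) identify graphs through proxy variables. Mlikota (2026) characterizes the identified set of a scalar Gaussian autoregression by testing each candidate root. Recke et al. (2026) obtain generic and local identifiability from stationary cumulants when the graph is known; we use the same cumulant equations. Hardness is known for graph roots (Kutz, 2004; Hyttinen et al., 2016) and for roots of stochastic matrices (Bausch & Cubitt, 2016). Those problems impose combinatorial or entrywise positivity constraints, while our Gaussian problem requires only independent noise terms. Our algorithm follows the sum-of-squares principle that a low-degree identifiability proof yields an estimator (Barak et al., 2015). The new ingredient is an identifiability proof whose degree is independent of $k$.

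Section 2 describes the model. Section 3 treats identifiability, Section 4 gives the estimator, and Section 5 presents the hardness result. Section 6 concludes. The longer proofs are in the Supplementary Material, which follows the references.

## 2. The Subsampled VAR Model and Its Cumulants

Let $n\ge2$, and let $x_t\in\mathbb R^n$ be the stationary solution of

$$x_t=Ax_{t-1}+e_t. \tag{1}$$

The vectors $e_t$ are i.i.d., with mean zero and independent components. We observe $\tilde x_t=x_{\tau_t}$ for $t=0,\dots,T$, where the integers $\tau_0<\dots<\tau_T$ are fixed but unknown. Define

$$B=\frac1T\sum_{t=1}^T A^{\tau_t-\tau_{t-1}}.$$

If $\Sigma$ is the covariance of $x_t$, the average of $\mathbb E[\tilde x_t\tilde x_{t-1}^\top]$ is $B\Sigma$. So $B$ is the matrix estimated by ordinary Granger analysis. The main case is *subsampling with factor $k$*, where $\tau_t=tk$ and $B=A^k$.

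Let $\delta_1,\dots,\delta_n$ be the standard basis. Write $\kappa_{r,i}$ for the $r$th cumulant of $e_{it}$, and $K_r$ for the $r$th cumulant tensor of $x_t$. Additivity of cumulants gives

$$(I-A^{\otimes r})K_r=\sum_i\kappa_{r,i}\,\delta_i^{\otimes r}. \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $[P,Q]=PQ-QP$.

## 3. Identifiability from Moments of Bounded Order

### 3.1. Eliminating the Unobserved Time Steps

Suppose a competing matrix $X$ also satisfies (2), with noise cumulants $d_{r,i}$. If it explains the observed regression, it commutes with $B$. When sampling does not merge eigenvalues, it then commutes with $A$ as well. Applying $I-A^{\otimes r}$ and $I-X^{\otimes r}$ to $K_r$ in both orders gives

$$(I-X^{\otimes r})\sum_i\kappa_{r,i}\delta_i^{\otimes r}=(I-A^{\otimes r})\sum_i d_{r,i}\delta_i^{\otimes r}. \tag{3}$$

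This identity involves only the columns of $I$, $A$ and $X$, however many steps were skipped. Polynomials of degree five suffice to separate these three bases.

### 3.2. Identifiability of the Transition Matrix and the Subsampling Factor

Fix an integer $R\ge5$ and a number $H\ge2$. We use the following assumptions.

**A1 (stability and scale).** $\sum_{l\ge0}\|A^l\|\le H$. For each $i$, $\mathbb Ee_{it}^2\ge1/H$ and $\mathbb E|e_{it}|^{2R}\le H$.

**A2 (non-Gaussianity).** For each $i$, $\max_{5\le r\le R}|\kappa_{r,i}|\ge1/H$.

**A3 (distinguishable variables).** For all $i\ne j$ and all real $t$,

$$(A_{ii}-A_{jj})^2+\sum_{r=3}^R(\kappa_{r,i}-t^r\kappa_{r,j})^2\ge H^{-2}.$$

**A4 (structure).** $\|A^{-1}\|\le H$, and $|A_{ii}|\ge1/H$ for all $i$. The undirected graph joining $i\ne j$ when $\max(|A_{ij}|,|A_{ji}|)\ge1/H$ is connected.

**A5 (no merging).** $\|[A,Z]\|_F\le H\|[B,Z]\|_F$ for every real matrix $Z$.

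A3 holds if the variables differ either in self influence or in the shape of their noise. A5 is a quantitative form of the nonpathological sampling condition of control theory (Kalman et al., 1963).

Part (i) below compares these assumptions with those of Gong et al. (2015, Theorem 2(iii)). Part (ii) shows that, for fixed observed dynamics, the matrix norm conditions cost only a factor $k$.

**Proposition 1.** *Let $B=A^k$.*

*(i) Suppose $A$ is stable, invertible and weakly connected, with nonzero diagonal entries, and that its distinct eigenvalues have distinct $k$th powers. Suppose the noise laws are non-Gaussian, have analytic characteristic functions and no Gaussian factor, and are pairwise different under every nonzero rescaling. Then A1–A5 hold for some $R$ and $H$.*

*(ii) Suppose $B=P\,\mathrm{diag}(\mu)P^{-1}$ has distinct eigenvalues with $0<|\mu_a|<1$. Let $h$ bound $\|P\|\|P^{-1}\|$ and all of $|\mu_a|^{-1}$, $(1-|\mu_a|)^{-1}$ and $|\mu_a-\mu_b|^{-1}$ for $a\neq b$. Then every real $k$th root $A$ of $B$ satisfies $\sum_l\|A^l\|\le kh^2$, $\|A^{-1}\|\le h^2$, and A5 with constant $2h^3$.*

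*Proof.* (i) A1 and A4 are immediate. By Marcinkiewicz's theorem, a non-Gaussian law with analytic characteristic function has infinitely many nonzero cumulants (see Kagan et al., 1973). This gives A2.

No real $t$ satisfies $\kappa_{r,i}=t^r\kappa_{r,j}$ for all $r\ge3$, since $e_{it}$ and $te_{jt}$ would then agree in law up to a Gaussian factor. One equation with $\kappa_{r,j}\ne0$ leaves at most two values of $t$, so finitely many equations exclude all $t$. The sum in A3 is then a positive univariate polynomial, which has a positive minimum.

Finally, near each eigenvalue of $B$, choose the branch of $z^{1/k}$ that returns the corresponding eigenvalue of $A$. Functional calculus expresses $A$ as a polynomial in $B$. Hence $[B,Z]=0$ implies $[A,Z]=0$, which gives A5 for some $H$.

(ii) The matrix $P$ also diagonalizes $A$. The first two bounds follow from $h^{-1}\le|\mu_a|^{1/k}\le1-1/(kh)$. In the eigenbasis, a commutator multiplies each entry of $Z$ by a difference of eigenvalues. For off-diagonal entries this difference has modulus at most 2 for $A$ and at least $1/h$ for $B$. The two changes of basis cost a factor $h^2$. □

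**Theorem 1.** *Suppose two models, with transition matrices $A,A'$ and subsampling factors $k,k'$, satisfy A1–A5. If their subsampled series have the same joint moments up to order $R$, then $A'=\pm A$ and $k'=k$.*

We prove this in Section 4.2. The sign ambiguity is unavoidable: with symmetric noise and even $k$, the matrices $A$ and $-A$ give the same observed law.

**Fourth moments are not enough: an illustration.** Let $n=2$, $k=3$ and $0<\rho<1$. Let $A$ and $A'$ be $\rho$ times the rotations by $\theta$ and $\theta'=\theta+2\pi/3$, so that $A^3=A'^3$. Choose $\theta\in(-\pi/12,0)$ with $\cos(\theta+\theta')=-\rho^4/2$.

Give the first model symmetric noise terms with variance one and fourth cumulants $\kappa$ and $-\kappa$. Identifying $u\in\mathbb R^2$ with a complex number, the fourth cumulant of $u^\top x_t$ is

$$\kappa|u|^2\,\mathrm{Re}\frac{u^2}{1-\rho^4e^{-2\mathrm i\theta}}.$$

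By the choice of $\theta$, the denominators for $\theta$ and $\theta'$ have a positive real ratio. For small $\kappa\ne0$, we can therefore rescale $\kappa$ in the second model so that $K_4$ agrees. Each joint cumulant of the subsampled series is obtained by applying powers of $B$ to some $K_r$. The two series thus have the same moments up to order four. If the noise laws are chosen with nonzero sixth cumulants and finite twelfth moments, both models satisfy A1–A5 with $R=6$ and some $H$.

## 4. Estimating the Causal Relations in Polynomial Time

From now on, $a\lesssim b$ means $a\le(nH)^cb$, with $c$ depending only on $R$. Define

$$\alpha_j=\max_{i\ne j}|A_{ij}|,\qquad \beta_j=\max_{i\ne j}|B_{ij}|.$$

Variables with weak outgoing effects need separate treatment. The next lemma shows that they can be recognized from $B$.

**Lemma 1.** *Under A1 and A5, $\alpha_j\le2\sqrt nH\beta_j$ and $\beta_j\le2\sqrt nH^2\alpha_j$.*

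*Proof.* Suppose $\|[P,Z]\|_F\le c\|[Q,Z]\|_F$ for all $Z$. Let $p$ and $q$ be the norms of the off-diagonal parts of column $j$ of $P$ and $Q$. The smallest singular value of $Q-Q_{jj}I$ is at most $q$, so some unit vector $v$ has $\|v^\top(Q-Q_{jj}I)\|\le q$.

For $Z=\delta_jv^\top$ we get $\|[Q,Z]\|_F\le2q$. Row $i\ne j$ of $[P,Z]$ is $P_{ij}v^\top$. Hence $p\le2cq$.

Apply this first with A5. Then apply it with $\|[B,Z]\|_F\le H^2\|[A,Z]\|_F$, which follows from A1 and the identity $[A^m,Z]=\sum_{l<m}A^l[A,Z]A^{m-1-l}$. □

### 4.1. Parameter Estimation via a Semidefinite Program

Let $\hat B$ be the least-squares regression matrix, let $\hat K_r$ be the empirical cumulants, and put $\hat\beta_j=\max_{i\ne j}|\hat B_{ij}|$. Consider the following equations in matrices $X,Y,V$ and scalars $d_{r,i},w_{r,i}$:

$$
\begin{aligned}
&[X,\hat B]=0,\qquad XY=YX=I,\\
&(I-X^{\otimes r})\hat K_r=\textstyle\sum_i d_{r,i}\delta_i^{\otimes r}&&(3\le r\le R),\\
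&\textstyle\sum_{r=5}^Rw_{r,j}d_{r,j}=1&&(1\le j\le n),\\
&X_{ij}=\hat\beta_jV_{ij}&&(i\ne j).
\end{aligned}\tag{4}
$$

A *residual* is the left side minus the right side of one scalar equation. With exact moments, (4) has a solution with $X=A$, $Y=A^{-1}$ and $d_{r,i}=\kappa_{r,i}$. By the assumptions and Lemma 1, all its coordinates can be taken to have modulus at most $U/2$, where $U=C_RnH$ and $C_R$ depends only on $R$.

Given a tolerance $\varepsilon$, we seek a linear functional $\mathcal L$ on polynomials of degree at most $4R$ in the unknowns such that

$$\mathcal L1=1,\qquad \mathcal Lp^2\ge0,\qquad \mathcal L[z^2q^2]\le U^2\mathcal Lq^2,\qquad \mathcal Lg^2\le\varepsilon^2. \tag{5}$$

Here $p$ and $q$ range over polynomials of degree at most $2R$ and $2R-1$, respectively, $z$ ranges over the unknowns, and $g$ ranges over the residuals. This is a semidefinite feasibility problem of size $n^{O(R)}$. The estimator is

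$$\hat A=\mathcal L[X_{11}X]\big/\sqrt{\mathcal L[X_{11}^2]}.$$

It needs no initial guess, and neither $k$ nor the sampling times appear in it.

**Proposition 2.** *Assume A1–A5 and let $0\le\varepsilon\le1$. Suppose every entry of $\hat B-B$ and of $\hat K_r-K_r$, $3\le r\le R$, has modulus at most $\varepsilon$. Then every solution of (5) satisfies*

$$\|\mathcal L[X_{11}X]-A_{11}A\|\lesssim\varepsilon^{1/4}.$$

*If each $\alpha_j$ is either zero or at least $1/H$, then $\varepsilon^{1/4}$ can be replaced by $\varepsilon$.*

The proof is in Section S1.

### 4.2. Determination of the Subsampling Factor

Put $\sigma=\mathrm{sign}(A_{11})$. Choose $(\hat k,\hat s)$ to minimize $\|\hat A^m-s\hat B\|$ over integers $1\le m\le2\sqrt nH^4$ and signs $s=\pm1$.

**Lemma 2.** *Assume A1, A4 and A5, with $B=A^k$. Then $k\le2\sqrt nH^4$, and*

$$\|A^m\pm B\|\ge(2\sqrt nH^4)^{-1}\qquad(m\ge1,\ m\ne k).$$

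*If $\Delta=\|\hat A-\sigma A\|\le1/(2H)$, then $\|\hat A^m-(\sigma A)^m\|\le2H^2\Delta$ for all $m$.*

*Proof.* Some $\alpha_j$ is at least $1/H$, so Lemma 1 gives $\|B\|\ge(2\sqrt nH^2)^{-1}$. The bound on $k$ follows from

$$(k+1)\|B\|\le\sum_{l=0}^k\|A^l\|\|A^{k-l}\|\le H^2.$$

For $m\ne k$, the matrix $A^m\pm B$ equals $(I\pm A^{|m-k|})A^{\min(m,k)}$ up to sign. The first factor has an inverse of norm at most $H$. The second has norm at least $\|B\|/H$. This gives the separation.

Finally,

$$\hat A^m-(\sigma A)^m=\sum_{l<m}(\sigma A)^l(\hat A-\sigma A)\hat A^{m-1-l}.$$

Induction gives $\|\hat A^m\|\le2H$, and the last claim follows. □

*Proof of Theorem 1.* Form (4) with the common population moments. The second model supplies an exact solution, and evaluation at that solution satisfies (5) with $\varepsilon=0$. Proposition 2 gives $A'_{11}A'=A_{11}A$, so $A'=\pm A$. Then $A^{k'}=\pm B$, and Lemma 2 gives $k'=k$. □

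We can now state the main guarantee.

**Theorem 2.** *For each $R\ge5$ there are constants $c_1,c_2$ with the following property. Assume A1–A5, let $0<\gamma<1$, and let $T\ge(nH)^{c_1}/\gamma$. Given only the observations, $R$, $H$ and $\gamma$, the estimator can be run in time polynomial in $n$, $H$ and $T$. With probability at least $1-\gamma$, all of the following hold.*

*(i) $\|\hat A-\sigma A\|\le(nH)^{c_2}(\gamma T)^{-1/8}$.*

*(ii) If all nonzero entries of $A$ have modulus at least $1/H$, the bound improves to $(nH)^{c_2}(\gamma T)^{-1/2}$. Thresholding $\hat A$ at $1/(2H)$ then gives the causal graph exactly.*

*(iii) Under subsampling with factor $k$, we have $\hat k=k$. If $k$ is odd, we also have $\hat s=\sigma$.*

The proof is in Section S2. If self influences are known to be positive, then $\sigma=1$ and no ambiguity remains.

## 5. Hardness under Gaussian Noise

Gaussian models can fail to be identifiable. The next theorem shows that they remain hard even when this failure is excluded.

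**Theorem 3.** *There are a constant $c$ and a family of Gaussian models (1), subsampled with $k=2$, whose $n$-dimensional members satisfy A1, A3, A4 and A5 with $R=6$ and $H=n^c$. The family has the following properties.*

*(i) Each member's matrix $A$ is identifiable up to sign among all models (1) with $k=2$. An exponential-time estimator finds $\pm A$ to accuracy $\epsilon$, with probability at least $0.9$, from $\mathrm{poly}(n,1/\epsilon)$ observations.*

*(ii) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized $\mathrm{poly}(n)$-time algorithm with access to the observations finds, for every member and with probability at least $2/3$, a matrix within operator norm $1/2$ of $A$ or $-A$.*

*(iii) Fix $a\ge0$. Keep $A$ and the noise variances, but let a fraction $n^{-a}$ of each variance come from an independent centered uniform variable. Then $\pm A$ can be found to accuracy $\epsilon$, with probability at least $0.9$, in time and sample size $\mathrm{poly}(n,1/\epsilon)$.*

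The construction rests on a three-dimensional process whose square roots encode the constraint that exactly one of three bits equals one. Let $J$ be the $3\times3$ all-ones matrix and put $F=J-2I$, so that $F^{-1}=(J-I)/2$.

**Lemma 3.** *Let $d_1,d_2,d_3\in[2,2.1]$. For $\{a,b,c\}=\{1,2,3\}$, define*

$$q_a=d_b+d_c-d_a,\quad Q=q_1q_2q_3,\quad \lambda_a=\frac{q_a}{\sqrt Q},\quad \omega_a=\frac{1+\lambda_a^2(d_1+d_2+d_3)}{1-\lambda_a^2}.$$

*Let $\Lambda=\mathrm{diag}(\lambda)$ and $\Gamma=\mathrm{diag}(\omega)+F\,\mathrm{diag}(d)F^\top$. Then $0.6<\lambda_a<0.8$. For every $s\in\{\pm1\}^3$, with $S=\mathrm{diag}(s)$,*

$$\Gamma-S\Lambda\Gamma\Lambda S=F\,\mathrm{diag}(d)F^\top+ss^\top. \tag{6}$$

*Proof.* The bounds follow from $\lambda_a^2=q_a/(q_bq_c)$ and $q_a\in[1.9,2.2]$. For $a\ne b$ we have $\Gamma_{ab}=-q_c$ and $\lambda_a\lambda_b=1/q_c$. The choice of $\omega_a$ gives $\lambda_a^2\Gamma_{aa}=\omega_a-1$. Hence $\Lambda\Gamma\Lambda=\mathrm{diag}(\omega)-J$, which implies (6). □

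Up to sign, $F^{-1}s$ is one of $\delta_1,\delta_2,\delta_3$ and $(1,1,1)^\top$. After the change of coordinates $F^{-1}$, the noise covariance (6) is therefore diagonal in just three cases. In each, exactly one variance is raised from $d_a$ to $d_a+1$. Section S3 links copies of this process to prove Theorem 3.

## 6. Conclusion

Under A1–A5, the transition matrix of a subsampled non-Gaussian VAR can be recovered up to sign, together with the causal frequency, at a cost polynomial in $n$ and $H$. Without A2, no such guarantee is possible unless NP = RP, even for models that are identifiable up to sign.

The results have three limitations. First, the semidefinite program is large, so Theorem 2 is a complexity result rather than a practical replacement for EM. Second, A5 requires the observed series to retain memory. For a fixed stable $A$, the required $H$ grows exponentially with $k$; the regime covered at polynomial cost is the one illustrated by Proposition 1(ii). Third, we have not treated instantaneous effects or temporal averaging.

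# Supplementary Material

## S1. Proof of Proposition 2

For polynomials of degree at most $2R$, put $|p|_*=(\mathcal Lp^2)^{1/2}$. By (5), this is a seminorm, the Cauchy–Schwarz inequality holds, and $|\mathcal Lp|\le|p|_*$. Write $p\approx_\theta q$ if $|p-q|_*\lesssim\theta$, entrywise for arrays. We use three rules.

**(R1)** If $p\approx_\theta0$ and the coefficients of $q$ have modulus $\lesssim1$, then $pq\approx_\theta0$, provided $\deg p+\deg q\le2R$. This follows from $|zp|_*\le U|p|_*$ and the triangle inequality. Polynomially many such relations may be added. All uses below respect the degree bound.

**(R2)** $\mathcal L$ is nonnegative on sums of squares of degree at most $4R$. Positive semidefinite quadratic forms and nonnegative univariate polynomials are sums of squares.

**(R3)** Let $\theta\le1$. If $\alpha_jp\approx_\theta0$ and $p\approx_{\alpha_j+\theta}0$, then $p\approx_{\sqrt\theta}0$. Use the first relation when $\alpha_j>\sqrt\theta$ and the second otherwise. If $\alpha_j=0$ or $\alpha_j\ge1/H$, we get $p\approx_\theta0$ instead.

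Set $G=A^{-1}$, $N=YA$ and $M=GX$. Then $NM\approx_\varepsilon I$ and $MN\approx_\varepsilon I$. Our aim is to show that $N$ behaves like $\pm I$.

**Step 1: the exchange identity.** We have $[B,X]\approx_\varepsilon0$. By A5, the quadratic form $H^2\|[B,X]\|_F^2-\|[A,X]\|_F^2$ is positive semidefinite, so (R2) gives $[A,X]\approx_\varepsilon0$. Since $Y[A,X]Y\approx_\varepsilon[Y,A]$, we obtain

$$[N,A]=[Y,A]A\approx_\varepsilon0. \tag{S1}$$

By (R1), $(AX)^{\otimes r}\approx_\varepsilon(XA)^{\otimes r}$. Together with (2) and (4), this shows that (3) holds with $\approx_\varepsilon$ in place of equality.

Let $f(\xi)$ be homogeneous of degree $r$ in $\xi\in\mathbb R^n$, where $3\le r\le R$. Its coefficients may be polynomials in the unknowns, of degree at most $R$ and with coefficients of modulus $\lesssim1$. Pairing (3) with $f$ gives

$$\sum_m\kappa_{r,m}\big(f(\delta_m)-f(X\delta_m)\big)\approx_\varepsilon\sum_md_{r,m}\big(f(\delta_m)-f(A\delta_m)\big). \tag{S2}$$

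We choose $f$ to annihilate unwanted directions, as in the classical differencing arguments for ICA (Kagan et al., 1973). For a given $j$, let $b\ne j$ be an index with $|A_{bj}|=\alpha_j$.

**Step 2: each column of $N$ has only one nonzero entry.** For $i\ne i'$ and $r\ge5$, take

$$f(\xi)=\xi_j\xi_b\,(Y\xi)_i(Y\xi)_{i'}\,(G\xi)_j^{r-4}.$$

The first two factors give $f(\delta_m)=0$. The next two give $f(X\delta_m)\approx_\varepsilon0$. The last gives $f(A\delta_m)=0$ for $m\ne j$. Thus (S2) reduces to

$$d_{r,j}A_{jj}A_{bj}N_{ij}N_{i'j}\approx_\varepsilon0.$$

Multiply by $w_{r,j}$, sum over $r$, and use $|A_{jj}|\ge1/H$. This yields

$$\alpha_jN_{ij}N_{i'j}\approx_\varepsilon0. \tag{S3}$$

Next, work at accuracy $\alpha_j+\varepsilon$. Lemma 1 and the last equation of (4) give $X\delta_j\approx X_{jj}\delta_j$, and hence $\delta_j\approx X_{jj}Y\delta_j$. For $i\ne j$, it follows that $Y_{ij}\approx Y_{jj}X_{jj}Y_{ij}\approx0$. Also $N\delta_j\approx A_{jj}Y\delta_j$. Therefore

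$$N_{ij}\approx_{\alpha_j+\varepsilon}0\qquad(i\ne j). \tag{S4}$$

At least one of $i,i'$ differs from $j$. So (S3), (S4) and (R3) give

$$N_{ij}N_{i'j}\approx_{\sqrt\varepsilon}0\qquad(i\ne i'). \tag{S5}$$

**Step 3: rows, inverses and self influences.** In Steps 3 and 4, $\approx$ means $\approx_{\sqrt\varepsilon}$. Fix $i$ and $j$, possibly equal, and write $t=N_{ij}$. By (S5), $tN\delta_j\approx t^2\delta_i$. Multiplying by $M$, and then by $A$, gives

$$t\delta_j\approx t^2M\delta_i,\qquad tA\delta_j\approx t^2X\delta_i. \tag{S6}$$

The first relation says that $t\approx t^2M_{ji}$ and that $t^2M_{pi}\approx0$ for $p\ne j$. Multiplying the latter by $M_{ji}$, we have, for all $i,j$,

$$N_{ij}\approx N_{ij}^2M_{ji},\qquad N_{ij}M_{pi}\approx0\quad(p\ne j). \tag{S7}$$

For $m\ne j$ and $p\ne q$, it follows that

$$N_{ij}N_{im}\approx N_{ij}M_{mi}N_{im}^2\approx0,\qquad M_{pi}M_{qi}\approx\sum_lN_{il}M_{li}M_{pi}M_{qi}\approx0. \tag{S8}$$

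The last step uses that each $l$ differs from $p$ or from $q$.

Now multiply entry $(i,j)$ of (S1) by $t$. By (S5) and (S8), the result is $t^2(A_{jj}-A_{ii})\approx0$. Multiplying by $M_{ji}$ and using (S7),

$$t(A_{ii}-A_{jj})\approx0. \tag{S9}$$

**Step 4: noise cumulants.** Let $3\le r\le R$. Taking $f(\xi)=\xi_j\xi_b(Y\xi)_i^{r-2}$ in (S2) gives

$$\kappa_{r,i}X_{ji}X_{bi}\approx\sum_md_{r,m}A_{jm}A_{bm}N_{im}^{r-2}.$$

Multiply by $t^3$. Two applications of (S6) give $t^3X_{ji}X_{bi}\approx tA_{jj}A_{bj}$. By (S8), only the term $m=j$ survives on the right. Hence

$$\alpha_j\,t(\kappa_{r,i}-d_{r,j}t^r)\approx0. \tag{S10}$$

Next take $f(\xi)=\xi_j^{r-2}(G\xi)_p(G\xi)_q$ with $p\ne q$. Then $f(A\delta_m)=0$, and $f(X\delta_m)\approx0$ by (S8). So

$$(\kappa_{r,j}-d_{r,j})G_{pj}G_{qj}\approx0. \tag{S11}$$

Let $p$ and $q$ index the entries of $G\delta_j$ with the largest and second largest modulus. Since $AG\delta_j=\delta_j$ and $\|A\|\le H$,

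$$|G_{pj}|\ge(\sqrt nH)^{-1},\qquad\|\delta_j-G_{pj}A\delta_p\|\le\sqrt nH|G_{qj}|.$$

If $p=j$, coordinate $b$ of the vector $\delta_j-G_{pj}A\delta_p$ has modulus $|G_{pj}|\alpha_j$. If $p\ne j$, its coordinate $p$ has modulus at least $|G_{pj}|/H$. As $\alpha_j\le H$, both cases give $\alpha_j\lesssim|G_{pj}G_{qj}|$.

Thus (S11) implies $\alpha_j(\kappa_{r,j}-d_{r,j})\approx0$, and (S10) becomes

$$\alpha_j\,t(\kappa_{r,i}-\kappa_{r,j}t^r)\approx0. \tag{S12}$$

**Step 5: $N$ is scalar.** From here on, $\approx$ means $\approx_{\varepsilon^{1/4}}$. Let $i\ne j$. By (S4), (S12) and (R3),

$$t(\kappa_{r,i}-\kappa_{r,j}t^r)\approx0\qquad(3\le r\le R).$$

Multiply the inequality in A3 by $t^2$ and apply (R2):

$$H^{-2}|t|_*^2\le|t(A_{ii}-A_{jj})|_*^2+\sum_{r=3}^R|t(\kappa_{r,i}-\kappa_{r,j}t^r)|_*^2.$$

With (S9), this proves $N_{ij}\approx0$ for all $i\ne j$. Equation (S1) now gives $(N_{ii}-N_{jj})A_{ij}\approx0$. Adding along paths in the connected graph of A4, we get $N\approx N_{jj}I$ for every $j$.

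**Step 6: the scalar is a sign.** Choose $j$ with $\alpha_j\ge1/H$, and choose $r\ge5$ with $|\kappa_{r,j}|\ge1/H$. Put $t=N_{jj}$. Equation (S12) with $i=j$ gives $t(1-t^r)\approx0$. Since $NM\approx I$, we have $tM_{jj}\approx1$. Hence $t^r\approx1$ and $t^{2r}\approx1$.

The difference

$$(t^2-1)(t^{2r}-1)-(t^2-1)^2=\sum_{l=1}^{r-1}\big((t^2-1)t^l\big)^2$$

is a sum of squares. By (R2) and Cauchy–Schwarz, $|t^2-1|_*\le|t^{2r}-1|_*$, so $t^2\approx1$. Finally, $tX\approx XN\approx A$, and therefore

$$X_{11}X\approx(tX_{11})(tX)\approx A_{11}A.$$

Applying $\mathcal L$ proves the first claim. Powers of $\varepsilon$ were lost only in the two uses of (R3). Neither loss occurs if each $\alpha_j$ is zero or at least $1/H$. □

## S2. Proof of Theorem 2

**Sampling error.** Let $\phi$ be a monomial of degree at most $R$ in $2n$ variables, and put $\Phi=\sum_{t=1}^T\phi(\tilde x_{t-1},\tilde x_t)$. Let $\Phi^{(s)}$ be its value when $e_s$ is replaced by an independent copy. Put $a_l=\|A^l\|$ for $l\ge0$ and $a_l=0$ for $l<0$.

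By A1, the $L^{2R}$ norms of $e_t$ and $x_t$ are $\lesssim1$. Hölder's inequality therefore gives

$$\|\Phi-\Phi^{(s)}\|_{L^2}\lesssim\sum_{t=0}^Ta_{\tau_t-s}.$$

The sum on the right is at most $H$, and its total over $s$ is at most $H(T+1)$. The inequality of Efron & Stein (1981), in the form $\mathrm{Var}\,\Phi\le\frac12\sum_s\mathbb E(\Phi-\Phi^{(s)})^2$, gives $\mathrm{Var}(\Phi/T)\lesssim1/T$.

By Chebyshev's inequality and a union bound, all these empirical moments have error $\lesssim(\gamma T)^{-1/2}$ with probability at least $1-\gamma$. Cumulants are fixed polynomials in moments, and $\Sigma\succeq I/H$. For $c_1$ large enough, the same error bound therefore holds for $\hat K_r$ and $\hat B$. We work on this event, and round the estimates to rationals of comparable accuracy.

**Solving the program.** The population solution of (4) leaves residuals $\lesssim(\gamma T)^{-1/2}$ in the empirical system. Take $\varepsilon=(nH)^{c_0}(\gamma T)^{-1/2}$, with $c_0=c_0(R)$ large enough that these residuals and the estimation errors are at most $\varepsilon/4$.

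On a cube of side $\varepsilon(nH)^{-O_R(1)}$ around this solution, all residuals are at most $\varepsilon/2$ and all coordinates are at most $3U/4$ in modulus. Uniform averaging over the cube thus satisfies (5).

Expansion in Legendre polynomials shows that a polynomial of degree at most $2R$ with unit coefficient norm has mean square at least $(\varepsilon/nH)^{O_R(1)}$ on this cube. Hence, within the hyperplane $\mathcal L1=1$, the feasible set contains a ball of inverse polynomial radius. By (5) and Cauchy–Schwarz, it also lies in a ball of polynomial radius. The ellipsoid method therefore finds a feasible point in polynomial time (Grötschel et al., 1988). If it has not succeeded within this time bound, we stop it and return an arbitrary output.

**Accuracy.** Since $|A_{11}|\ge1/H$, Proposition 2 gives $\|\hat A-\sigma A\|\lesssim\varepsilon^{1/4}$ for $c_1$ large enough. Under the hypothesis of (ii), it gives $\|\hat A-\sigma A\|\lesssim\varepsilon$. Increasing $c_1$ makes the error smaller than $1/(2H)$. This proves (i) and (ii).

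For (iii), Lemma 2 shows that each $\|\hat A^m-s\hat B\|$ is within $2H^2\|\hat A-\sigma A\|+\|\hat B-B\|$ of its population value. That value is zero at $(m,s)=(k,\sigma^k)$. At every other pair it is at least $(2\sqrt nH^4)^{-1}$, including at $(k,-\sigma^k)$, where it equals $2\|B\|$. A further increase of $c_1$ proves (iii). □

## S3. Proof of Theorem 3

**The source problem.** Consider systems of equations $y_u+y_v+y_w=1$, each in three distinct Boolean variables (Schaefer, 1978). A Boolean circuit can be converted to such a system with the same number of solutions, as follows.

- The equations $o+a+b=o+b+c=o+a+c=1$ force $o=1$ and $a=b=c=0$.
- For each wire $y$, the equation $y+\bar y+a=1$ defines its negation.
- The equations $p+u+\bar y=p+v+\bar y'=u+v+w=1$ force $p=y\wedge y'$ and determine the new variables $u,v,w$.
- The equation $y_{\rm out}+a+b=1$ forces the output to be true.

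Valiant & Vazirani (1986) proved that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one. It therefore suffices to reduce from systems with exactly one solution.

Take such a system with $m$ distinct equations, and put $n=3m+1$. Coordinates are indexed by $0$ and by the *occurrences* $(\ell,a)$, where $\ell$ is an equation and $a\in\{1,2,3\}$ is a position in it.

**Choice of parameters.** Assign a number $d_v\in[2,2.1]$ to each Boolean variable. For equation $\ell$, let $d_\ell$ list its three numbers, and let $\Lambda_\ell$ and $\Gamma_\ell$ be given by Lemma 3. Put $\lambda_0=1/4$.

For each equation, consider the nine rational functions

$$q_a^2/Q,\qquad d_a^2/Q,\qquad(d_a-d_b)^2/Q\quad(a<b). \tag{S13}$$

They are distinct, and each depends on all three variables of its equation. Functions from different equations are thus also distinct, and none equals the constant $0$ or $1/16$.

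Choose the $d_v$ independently and uniformly from $\{2+j/(10L):0\le j<L\}$, where $L=Cn^2$ for a large integer $C$. There are $O(n^2)$ possible coincidences among these functions and constants. Each is the vanishing of a nonzero polynomial of degree at most five, so it has probability at most $5/L$. With probability at least $1/2$ none occurs, and we can check this and resample if necessary.

The values are bounded rationals with denominators $O(L^3)$. Hence the square roots of the values in (S13), together with $0$ and $1/4$, are pairwise separated by some $\theta\ge n^{-O(1)}$.

**Linking the occurrences.** On the occurrences of a variable $v$, define the orthogonal matrix

$$O_v=I-2uu^\top/\|u\|^2,\qquad u=(1,\eta,\dots,\eta)^\top,\qquad \eta=\theta/(C'n),$$

where $C'$ is a large constant. Every entry of its first column has modulus at least $\eta$. Let $\mathbf O$ be the direct sum of the $O_v$, arranged by occurrence. It is within $O(\eta\sqrt n)$ of a diagonal sign matrix.

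Let $\mathbf F=F\oplus\dots\oplus F$, with one block per equation. Let $g$ be the indicator vector of the occurrences $(\ell,1)$. Define

$$W=\begin{pmatrix}1&0\\ g&\mathbf F\mathbf O\end{pmatrix},\qquad h=\begin{pmatrix}1\\ g\end{pmatrix},\qquad\Lambda=\lambda_0\oplus\Lambda_1\oplus\dots\oplus\Lambda_m,$$

$$\Gamma=\Big(\frac{h_ih_j}{1-\lambda_i\lambda_j}\Big)_{ij}+(0\oplus\Gamma_1\oplus\dots\oplus\Gamma_m).$$

Both $\|W\|$ and $\|W^{-1}\|$ are $O(\sqrt n)$. The observed series is the stationary Gaussian VAR with transition matrix and covariance

$$B=W^{-1}\Lambda^2W,\qquad\Sigma=W^{-1}\Gamma W^{-\top}. \tag{S14}$$

For a sign vector $s$, put $S=\mathrm{diag}(s)$ and $E_s=\Gamma-S\Lambda\Gamma\Lambda S$. If $s_0=s_{(\ell,1)}=1$ for all $\ell$, Lemma 3 gives

$$E_s=hh^\top+\Big(0\oplus\bigoplus_\ell\big(F\,\mathrm{diag}(d_\ell)F^\top+s_\ell s_\ell^\top\big)\Big)\succ0. \tag{S15}$$

For such $s$ we have $\Gamma-\Lambda^2\Gamma\Lambda^2=E_s+S\Lambda E_s\Lambda S\succ0$, so (S14) defines a valid process. Its description does not use the solution of the Boolean system. Polynomially many observations, rounded to polynomially many bits, can therefore be simulated in polynomial time with negligible error in total variation.

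**Which roots have independent noise.** The eigenvalues of $B$ are distinct and positive, so its square roots are exactly the matrices $A_s=W^{-1}S\Lambda W$. The noise covariance required by $A_s$ is

$$D_s=\Sigma-A_s\Sigma A_s^\top=W^{-1}E_sW^{-\top}.$$

By a global sign change, assume $s_0=1$. We show that $D_s$ is diagonal exactly when $s$ encodes a solution. There are three ways to fail.

*(a) Some $s_{(\ell,1)}$ equals $-1$.* We have $W^{-\top}\delta_0=\delta_0$ and $W^{-1}h=\delta_0$, so

$$D_s\delta_0=\delta_0+W^{-1}(E_s\delta_0-h).$$

The vector $E_s\delta_0-h$ vanishes at coordinate $0$, and its entry at $(\ell,1)$ exceeds $2\lambda_0\lambda_{(\ell,1)}>0.3$. The off-diagonal part of column $0$ of $D_s$ thus has norm at least $0.3/\|W\|$.

If (a) does not occur, (S15) gives

$$D_s=1\oplus\mathbf O^\top\Big[\bigoplus_\ell\big(\mathrm{diag}(d_\ell)+(F^{-1}s_\ell)(F^{-1}s_\ell)^\top\big)\Big]\mathbf O. \tag{S16}$$

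*(b) Some $s_\ell$ equals $(1,1,1)^\top$.* The bracketed matrix then has an entry equal to one between occurrences of two different variables. Conjugation by $\mathbf O$ preserves the Frobenius norm of the block between those variables. So the off-diagonal part of $D_s$ has Frobenius norm at least one.

If neither (a) nor (b) occurs, each $s_\ell$ selects one occurrence in equation $\ell$. The bracketed matrix is diagonal, with $d_v+1$ at the selected occurrences of $v$ and $d_v$ at its other occurrences.

*(c) Some variable is selected at one occurrence but not at another.* Let $\Delta_v$ be its diagonal block, and let $o$ be the first column of $O_v$. The off-diagonal part of the first column of $O_v^\top\Delta_vO_v$ has norm

$$\|\Delta_vo-(o^\top\Delta_vo)o\|\ge\eta/2.$$

If none of (a)–(c) occurs, every $\Delta_v$ is scalar, and $D_s$ is diagonal with entries in $[1,3.1]$. These sign vectors correspond bijectively to the solutions of the Boolean system.

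Let $A$ be the root for the unique solution, with Gaussian noise of covariance $D_s$. These models form our family. We have shown that $\pm A$ are the only roots with diagonal noise covariance. For every other root, the off-diagonal part has Frobenius norm at least $n^{-O(1)}$.

**Checking the assumptions.** Proposition 1(ii) and the bounds on the noise variances give A1, A5 and the bound on $A^{-1}$, with $H=n^{O(1)}$.

We have $A_{00}=1/4$. The submatrix of $A$ on the occurrences is

$$\mathbf O^\top\Big[\bigoplus_\ell F^{-1}S_\ell\Lambda_\ell F\Big]\mathbf O. \tag{S17}$$

Every entry of $F^{-1}S_\ell\Lambda_\ell F$ has the form $(\pm\lambda_a\pm\lambda_b)/2$, where $a$ and $b$ are the two positions other than its row. Its modulus is therefore $d_c/\sqrt Q$ or $|d_a-d_b|/\sqrt Q$. By the choice of parameters, all these moduli are at least $\theta$. The diagonal moduli are also $\theta$-separated from each other, across all blocks, and from $1/4$.

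The rest of column $0$ of $A$ is $\mathbf O^\top$ applied to the vector with blocks $\frac12(\lambda_{(\ell,1)}-\lambda_0)(0,1,1)^\top$. This connects coordinate $0$ to every block. For $C'$ large, the multiplications by $\mathbf O$ and $\mathbf O^\top$ change each modulus by at most $\theta/4$. So A4 holds, and A3 holds because the self influences are separated.

**Proof of (i).** Identifiability was shown above. The sampling argument in Section S2 uses only A1, so polynomially many observations estimate $B$ and $\Sigma$ to any inverse polynomial accuracy. The eigenvalues of $B$ are at least $1/16$ and are separated by $n^{-O(1)}$, and $W$ has condition number $O(n)$.

Perturbation of the simple eigenvalues and their spectral projectors then gives all $2^n$ pairs $(A_s,D_s)$, uniformly to within $n^{O(1)}$ times the estimation error. Choose the pair whose estimated $D_s$ has the smallest off-diagonal norm. By (a)–(c), it approximates $A$ or $-A$.

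**Proof of (ii).** Suppose an algorithm returns a matrix within $1/2$ of $\pm A$. Restrict it to the occurrences and undo the orthogonal conjugation in (S17). This gives each block $\pm F^{-1}S_\ell\Lambda_\ell F$ to within $1/2$.

The difference of any two of the eight possible blocks has an eigenvalue of modulus greater than $1.2$, so its operator norm exceeds $1.2$. We can therefore read off each $s_\ell$ up to sign, and with it the Boolean solution. Running the algorithm on simulated data and applying the theorem of Valiant and Vazirani gives NP = RP.

**Proof of (iii).** A uniform variable has a nonzero sixth cumulant. Each modified noise term thus has a sixth cumulant of modulus $\Omega(n^{-3a})$ and a bounded twelfth moment. The matrix $A$ is unchanged, so A1–A5 hold with $R=6$ and $H$ polynomial in $n$. Theorem 2 applies. □
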